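# Stein's Paradox in Experimental Design: Improving on the Mahalanobis Distance for Every Covariance Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rerandomization and matching require a measure of covariate imbalance, and the usual choice is the Mahalanobis distance. Alternatives such as ridge rerandomization emphasize the leading principal components, and they are generally thought to help only when the outcome depends mostly on those components. We show that they help even when every direction in covariate space matters equally. For Normal covariates with unknown covariance and a linear outcome, we average the mean squared error of the mean-difference estimator over all outcome directions. With two or more covariates, every affinely invariant strategy is then inadmissible. Ridge rerandomization with an explicit ridge parameter strictly improves on Mahalanobis rerandomization for every covariance matrix, sample size, and acceptance probability. We also find an exact minimax criterion: with $N$ units and $K$ covariates, it gives the $k$-th principal component weight $N+K-2k$. The same results hold for matched pairs, blocking, and optimized allocations. When $K/N\to\alpha\in(0,1)$, the minimax criterion multiplies the variance reduction of Mahalanobis rerandomization by at least $\{1+\alpha^2/(3-3\alpha)\}^{1/2}$, for all but a vanishing fraction of outcome directions. Finally, we give a sharp condition under which a small ridge improves precision for every linear outcome at once.

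## 1 Introduction

An experimenter who observes covariates before assigning treatment can use them to avoid unbalanced allocations. Common ways of doing so are pairing similar units (Greevy et al., 2004), optimizing the allocation (Kallus, 2018), and redrawing it until it is acceptable (Morgan and Rubin, 2012). Each method needs a measure of imbalance, and the Mahalanobis distance is the default. Its appeal is affine invariance, which makes a design reduce variance by the same percentage in every direction when the covariates are ellipsoidally symmetric (Rubin and Thomas, 1992; Morgan and Rubin, 2012). This seems to be just what one should want when nothing is known about the outcome.

However, the benefit of Mahalanobis rerandomization fades as covariates are added (Wang and Li, 2022). Branson and Shao (2021) proposed ridge rerandomization, which inflates the eigenvalues of the covariance matrix and so favors the leading principal components. It performed well in their simulations, but their comparison with the Mahalanobis distance depends on the unknown regression coefficients of the outcome. Later work has kept only the leading components (Zhang et al., 2024) or used information about the outcome (Lu et al., 2023; Liu et al., 2025). Zhong and Rubin (2024) studied admissible ways to combine several balance scores.

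The closest results to ours are those of Schindl and Branson (2024). Conditional on the covariates, and as the acceptance probability tends to zero, they show that the Mahalanobis distance maximizes the total variance reduction among quadratic criteria. They also show that the Euclidean distance is never too far from the best criterion for a given outcome. Together, these works suggest that leaving the Mahalanobis distance always involves a trade.

We show that this is not so once the units are regarded as a sample. We score a design by its total variance reduction over the *population* principal components, which favors no direction. Under this score, an explicit ridge criterion beats the Mahalanobis distance whatever the population covariance is. We also solve the minimax problem over all acceptance rules, quadratic or not, and the solution is a hierarchy of importance with linearly decreasing weights. These results are exact in finite samples, use no Normal approximation to the randomization distribution, and allow more covariates than units.

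The phenomenon is a counterpart of the inadmissibility of the sample covariance matrix, and we borrow from that literature. The numbers $N+K-2k$ and the use of the triangular group come from James and Stein (1961). Dey and Srinivasan (1985), following Stein, attached these numbers to eigenvalues, and Efron and Morris (1976) and Haff (1980) obtained ridge-type improvements. Those results concern explicit losses for a matrix estimate. Here the loss is produced by a combinatorial optimization over assignments and has no closed form. Our main technical point is that concavity and symmetry of the optimal value are enough, which is why one criterion serves all of the designs above.

The paper proceeds as follows. Section 2 sets up notation, and Section 3 reviews the designs and defines their risk. Section 4 gives the inadmissibility and minimax theorems. Section 5 turns to individual outcomes and to the size of the gain. Section 6 concludes, and proofs are in the Appendix.

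## 2 Notation

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\mathbf 1$ for a vector of ones. There are $N$ units, of which $N_T\ge1$ are treated and $N_C=N-N_T\ge1$ are controls, and there are $K$ covariates. Put
$$n=N-1,\qquad m=\min(n,K),\qquad m'=\max(n,K).$$
We assume throughout that $m\ge2$.

An assignment $W\in\{0,1\}^N$ defines the unit vector
$$s=\sqrt{N_TN_C/N}\,\{W/N_T-(\mathbf 1-W)/N_C\},$$
which is orthogonal to $\mathbf 1$. We identify the orthogonal complement of $\mathbf 1$ with $\mathbb R^n$.

The covariate vectors of the units are independent draws from a Normal distribution with unknown covariance $\Lambda>0$. The centered covariates therefore form an $n\times K$ matrix $X$ with independent $\mathcal N(0,\Lambda)$ rows. With $S=X^\top X$, the covariate mean differences and their covariance under complete randomization are
$$\bar x_T-\bar x_C=\sqrt{\frac{N}{N_TN_C}}\,X^\top s,\qquad \Sigma=\frac{N}{nN_TN_C}\,S .$$

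Let $X=\sum_{k=1}^m\sqrt{l_k}\,u_k\Gamma_k^\top$ be the singular value decomposition, with an independent random sign attached to each pair $(u_k,\Gamma_k)$. Almost surely $l_1>\dots>l_m>0$. The corresponding eigenvalues of $\Sigma$ are $\lambda_1>\dots>\lambda_m$. We write $U=(u_1\cdots u_m)$, and $P=UU^\top$ is the projection onto the column space of $X$.

## 3 Review of Mahalanobis and Ridge Designs

For weights $w=(w_1,\dots,w_m)$, consider the balance criterion
$$M(w)=\sum_{k=1}^m w_k\frac{\{\Gamma_k^\top(\bar x_T-\bar x_C)\}^2}{\lambda_k}=n\,s^\top U\operatorname{Diag}(w)U^\top s. \tag{1}$$
The choice $w=\mathbf 1$ gives the Mahalanobis distance. The choice $w_k=\lambda_k/(\lambda_k+\lambda)$ gives the ridge Mahalanobis distance of Branson and Shao (2021),
$$M_\lambda=(\bar x_T-\bar x_C)^\top(\Sigma+\lambda I)^{-1}(\bar x_T-\bar x_C).$$

A *design* is a distribution of $W$. It enters our analysis through $C=\mathbb E[ss^\top]$, which is positive semidefinite with trace one. A *design class* is a set of designs whose matrices form a polytope $\mathcal C$ with more than one point. A *strategy* is a measurable rule that selects a design in the class, with matrix $C(X)$, after seeing $X$. The strategy *based on* $M(w)$ selects the design that minimizes the expected value of $M(w)$. Here are the main examples.

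1. **Rerandomization.** Fix $p_a\in(0,1)$. Accept-reject rules with acceptance probability at least $p_a$ produce exactly the designs that give each assignment probability at most $p_a^{-1}\binom N{N_T}^{-1}$. The strategy based on $M(w)$ accepts when $M(w)$ is below its $p_a$-quantile, randomizing at the threshold. Criteria are thus compared at equal computational cost, as in Branson and Shao (2021).
2. **Matched pairs and blocks.** Take all pairings and their mixtures. The strategy based on $M(w)$ minimizes the sum of squared within-pair distances in the corresponding metric. Blocks of a fixed size are handled in the same way.
3. **Optimized allocation.** Take all designs. The strategy based on $M(w)$ uses an assignment that minimizes $M(w)$.

A strategy is *affinely invariant* if $C(XA)=C(X)$ for every invertible $A$, that is, if it depends on $X$ only through $P$. The Mahalanobis strategy is of this kind. When $K\ge n$, the criterion $M(\mathbf 1)$ is constant, and we take the Mahalanobis strategy to be any fixed design in the class.

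Let the potential outcomes be $Y_i(0)=\beta_0+x_i^\top\beta+\epsilon_i$ and $Y_i(1)=Y_i(0)+\tau$, with $\beta\ne0$. The errors are i.i.d., independent of the covariates, and have variance $\sigma^2$. The mean-difference estimator $\hat\tau$ has mean squared error (MSE) equal to $N(N_TN_C)^{-1}\{\sigma^2+\beta^\top\mathbb E[X^\top C(X)X]\beta\}$. Relative to complete randomization, this is
$$1-R^2+R^2\,\theta^\top V\theta,\qquad V=\Lambda^{-1/2}\,\mathbb E[X^\top C(X)X]\,\Lambda^{-1/2}. \tag{2}$$
Here $R^2$ is the population squared multiple correlation, and $\theta=\Lambda^{1/2}\beta/\|\Lambda^{1/2}\beta\|$ is the *outcome direction*.

We define the *risk* of a strategy as
$$r(\Lambda)=\frac1K\operatorname{tr}V=\frac{N_TN_C}{NK}\,\mathbb E\big[(\bar x_T-\bar x_C)^\top\Lambda^{-1}(\bar x_T-\bar x_C)\big]. \tag{3}$$
Complete randomization has risk one, and the average of (2) over uniformly distributed $\theta$ is $1-R^2+R^2r(\Lambda)$. This risk is affinely invariant, and it treats the last principal component exactly like the first. It therefore gives no built-in advantage to a ridge. A strategy is *inadmissible* if another strategy for the same class has no larger risk for any $\Lambda$ and smaller risk for some $\Lambda$.

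## 4 Inadmissibility of the Mahalanobis Distance

Fix any design class. Section 4.1 gives two properties of the criteria $M(w)$. We use them to choose $\lambda$ in Section 4.2 and to find a minimax criterion in Section 4.3.

### 4.1 Properties of Weighted Criteria

The design class affects our results only through the function
$$\psi(w)=n\,\mathbb E\Big[\min_{C\in\mathcal C}\,\langle C,U\operatorname{Diag}(w)U^\top\rangle\Big],\qquad w\in\mathbb R^m .$$
It is concave, symmetric, and Lipschitz, and it does not depend on $\Lambda$. Put $v=\psi(\mathbf 1)/m$. We call $w$ *ordered* if $w_1>\dots>w_m>0$.

**Lemma 4.1 (Covariance structure).**

*(a) Every affinely invariant strategy has $V=v'I$, where $v'\ge v$ does not depend on $\Lambda$. The Mahalanobis strategy has $v'=v$.*

*(b) At an ordered $w$, the function $\psi$ is differentiable. Its gradient $d=d(w)$ satisfies $d_1\le\dots\le d_m$, $d_1<d_m$, and*
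$$\sum_k w_kd_k=\psi(w)<v\sum_kw_k. \tag{4}$$

*(c) If ordered weights are chosen as a function of $S$, then the strategy based on $M(w)$ satisfies*
$$\mathbb E[X^\top C(X)X\mid S]=\frac1n\sum_k l_k\,d_k(w)\,\Gamma_k\Gamma_k^\top .$$

The proof is in Section 7.1. For rerandomization, $v$ and $d_k$ are exact counterparts of the factor $v_a$ of Morgan and Rubin (2012) and the factors $d_{k,\lambda}$ of Branson and Shao (2021).

The next lemma bounds the risk by the expectation of a quantity in which $\Lambda$ does not appear.

**Lemma 4.2 (Risk bound).** *Let $w(l)$ be ordered weights that are continuously differentiable in $l=(l_1,\dots,l_m)$. Suppose that the matrix $J_{jk}=\partial w_j/\partial\log l_k$ is bounded, symmetric, and positive semidefinite. Then, with $d=d(w(l))$, the strategy based on $M(w)$ satisfies*
$$r(\Lambda)<\frac1{nK}\,\mathbb E\Big[m'\sum_kd_k-\sum_{j<k}(d_k-d_j)\Big]\qquad\text{for every }\Lambda>0. \tag{5}$$

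The proof is in Section 7.2. The first sum in (5) is the total variance over the *sample* principal components, which the Mahalanobis strategy minimizes. The second sum rewards unequal treatment of the components, and it is absent from analyses that condition on the covariates.

### 4.2 Choosing $\lambda$

The effective degrees of freedom $\operatorname{tr}\{\Sigma(\Sigma+\lambda I)^{-1}\}$ decrease from $m$ to zero as $\lambda$ grows. Our rule gives up a fixed part of one degree of freedom.

**Theorem 4.1 (Ridge dominates Mahalanobis).** *Fix $0<\delta\le m/(m'+1)$, and choose $\lambda$ to solve*
$$\operatorname{tr}\{\Sigma(\Sigma+\lambda I)^{-1}\}=m-\delta. \tag{6}$$
*Then the strategy based on $M_\lambda$ has $r(\Lambda)<v$ for every $\Lambda>0$. Hence every affinely invariant strategy is inadmissible.*

The proof is in Section 7.3. When $K<N$, the largest permitted $\delta$ is $K/N$, and (6) becomes
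$$\sum_{k=1}^K\frac{\lambda}{\lambda_k+\lambda}=\frac KN .$$
This equation involves neither the acceptance probability nor the design class, and solving it takes no simulation.

The gain does not come at the expense of balance on the original scale. By Lemma 4.1(b), $\sum_kw_k(d_k-v)<0$, and $d_k-v$ changes sign at most once, from negative to positive. Since $\lambda_k/w_k=\lambda_k+\lambda$ is positive and decreasing in $k$, it follows that $\sum_k\lambda_k(d_k-v)<0$. Thus the ridge also lowers $\mathbb E\|\bar x_T-\bar x_C\|^2$.

No improvement of this kind is possible for a ridge parameter that is fixed in advance.

**Theorem 4.2 (Admissibility of a fixed ridge).** *For every constant $\lambda>0$, the strategy based on $M_\lambda$ is admissible.*

The proof is in Section 7.4, where this strategy is identified as a Bayes rule. Among constant values $\lambda\ge0$, the only inadmissible one is therefore the customary $\lambda=0$.

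### 4.3 The Minimax Criterion

Define the weights
$$w_k^*=\frac{N+K-2k}{K(N-1)},\qquad k=1,\dots,m,$$
which are ordered and sum to one. Put $v^*=\psi(w^*)$, so that $v^*<v$ by (4). Let $Q$ be the $n\times m$ matrix obtained by applying Gram–Schmidt orthonormalization to the first $m$ columns of $X$.

**Theorem 4.3 (Minimax criterion).**

*(a) Every strategy has $\sup_\Lambda r(\Lambda)\ge v^*$.*

*(b) The strategy based on $n\,s^\top Q\operatorname{Diag}(w^*)Q^\top s$ has $r(\Lambda)=v^*$ for every $\Lambda$.*

*(c) The strategy based on $M(w^*)$ has $r(\Lambda)<v^*$ for every $\Lambda$.*

*Thus the minimax risk is $v^*$, and both strategies attain it.*

The proof is in Section 7.5. For rerandomization, part (a) covers every acceptance rule with the given budget. When $K\ge N-1$, we have $v=1$: affinely invariant strategies gain nothing over complete randomization, whereas the minimax strategies still do.

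### 4.4 Connections to Tiers of Covariates

Morgan and Rubin (2015) orthogonalize the covariates in a prescribed order and balance the earlier ones more tightly, with the order reflecting their importance. Theorem 4.3(b) has the same form, but it holds for *any* order fixed in advance. With the right weights, an arbitrary hierarchy is better than no hierarchy. This version is also unaffected by changes in the units of measurement.

To see why it works, take two independent covariates with unit variance. The first has expected sum of squares $n$, all of it along $Q_1$. The second has expected sum of squares $1$ along $Q_1$, through chance correlation, and $n-1$ along $Q_2$. Imbalance along $Q_1$ therefore costs $n+1$, and imbalance along $Q_2$ costs $n-1$, but the Mahalanobis distance prices them equally. For general $\Lambda$, the same calculation applies to the standardized population residuals of the covariates, which have the same $Q$. The experimenter can therefore use it without knowing $\Lambda$.

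## 5 Comparing Treatment Effect Estimators for Individual Outcomes

An experiment has a particular $\beta$, while the risk (3) is an average. We first ask when the improvement holds for every $\beta$. We then show that, with many covariates, it holds for almost every outcome direction whatever $\Lambda$ is.

### 5.1 When a Ridge Helps for Every $\beta$

The next result is an analogue for designs of the existence theorem of Hoerl and Kennard (1970).

**Theorem 5.1 (Improvement for all outcomes).** *Let $3\le K\le N-4$, and fix $\Lambda$. The right derivative at $\lambda=0$ of the MSE of the strategy based on $M_\lambda$ is a positive multiple of*
$$\Big\{K-\frac{(K-1)(K+2)}{N-1}\Big\}\|\beta\|^2-\operatorname{tr}(\Lambda^{-1})\,\beta^\top\Lambda\beta .$$
*Suppose that*
$$\lambda_{\min}(\Lambda)\operatorname{tr}(\Lambda^{-1})>K-\frac{(K-1)(K+2)}{N-1}. \tag{7}$$
*Then every sufficiently small $\lambda>0$ gives a smaller MSE than the Mahalanobis strategy, simultaneously for all $\beta\neq0$. If (7) is strictly reversed, then every sufficiently small $\lambda>0$ gives a larger MSE for some $\beta$.*

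The proof is in Section 7.6. Suppose that the collinearity comes from $f\ge1$ common factors, so that $\Lambda$ is a multiple of the identity plus a positive semidefinite matrix of rank $f$. The left side of (7) then exceeds $K-f$. Hence (7) holds whenever $(K-1)(K+2)\ge f(N-1)$, however strong the factors are.

The equicorrelated simulations of Branson and Shao (2021) have $f=1$, $N=100$, and $10\le K\le90$. In all of those settings, a small enough ridge is better for every fixed $\beta$. This is consistent with their unfavorable example, in which $\beta$ is chosen from the realized covariates.

### 5.2 Why the Average over Outcomes Is Needed

Without a condition on $\Lambda$, improvement for every $\beta$ is impossible.

**Theorem 5.2 (No improvement for all $\Lambda$ and $\beta$).** *Let $K\le N-2$. Suppose that a strategy has MSE no larger than that of the Mahalanobis strategy for every $\beta\ne0$ when $\Lambda=(I+\beta\beta^\top)^{-1}$. Then the two strategies have the same $C(X)$ almost surely.*

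The proof is in Section 7.7. In these populations the outcome depends only on the last principal component. As in Stein's paradox for Normal means, the classical procedure cannot be improved in every coordinate, although it can be improved in total.

### 5.3 The Size of the Gain with Many Covariates

Let $\phi$ and $\Phi$ be the standard Normal density and distribution function, and put $\mu(p)=\phi(\Phi^{-1}(p))/p$.

**Theorem 5.3 (Gain in high dimensions).** *Consider rerandomization with $N_T=N_C$ and $K/N\to\alpha\in(0,1)$. Put*
$$G(\alpha)=\Big\{1+\frac{\alpha^2}{3(1-\alpha)}\Big\}^{1/2}.$$

*(a) If $p_a\le1/2$ and $\log(1/p_a)=o(N)$, then*
$$1-v\sim\mu(p_a)\sqrt{\frac{2(1-\alpha)}K}\qquad\text{and}\qquad\frac{1-v^*}{1-v}\to G(\alpha).$$

*(b) Under the same conditions, take either strategy of Theorem 4.3, any sequence of matrices $\Lambda$, and any $\varepsilon>0$. Then $1-\theta^\top V\theta\ge\{G(\alpha)-\varepsilon\}(1-v)$ on a set of directions $\theta$ whose uniform measure tends to one.*

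*(c) If $p_a=e^{-bN}$ for a sufficiently small constant $b>0$, then $\liminf\,(v-v^*)>0$.*

The proof is in Section 7.8. The factor $G(\alpha)$ is modest for small $\alpha$ and unbounded as $\alpha\to1$:

| $\alpha$ | 0.25 | 0.50 | 0.75 | 0.90 | 0.95 |
|---|---|---|---|---|---|
| $G(\alpha)$ | 1.01 | 1.08 | 1.32 | 1.92 | 2.65 |
| $G(\alpha)^2$ | 1.03 | 1.17 | 1.75 | 3.70 | 7.02 |

The last row measures computation. Since $\mu(p)\sim\{2\log(1/p)\}^{1/2}$ as $p\to0$, Mahalanobis rerandomization needs $(1/p_a)^{G(\alpha)^2+o(1)}$ draws to reach the risk that the minimax criterion guarantees with $1/p_a$ draws.

## 6 Discussion and Conclusion

Ridge rerandomization was motivated by the idea that the eigenstructure of the covariates supplies a useful hierarchy of importance. We have shown that such a hierarchy can be justified without believing that leading components predict the outcome better. Sampling variation in the covariates is enough. The resulting criteria are explicit and depend only on the covariates. They can replace the Mahalanobis distance in existing procedures, and randomization tests are carried out as before.

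Our results assume Normal covariates and a linear outcome model, and they concern the unadjusted mean-difference estimator. They do not imply a gain after least squares adjustment for all covariates. Also, Theorem 5.3 measures the gain of the minimax weights; the gain of the cautious rule (6) may be much smaller. Natural next steps are to treat other ellipsoidal distributions and to find a criterion that is both minimax and admissible.

## 7 Appendix

Below, a *vertex* is a vertex of $\mathcal C$, and $\mathcal D$ is the finite set of differences of two distinct vertices. Every $\Delta\in\mathcal D$ is nonzero and has trace zero. A *minimizer at* $A$ is a vertex that minimizes $\langle\cdot,A\rangle$. The letter $c$ denotes positive constants that may change from line to line.

### 7.1 Proof of Lemma 4.1

By the Jacobian of the singular value decomposition (Uhlig, 1994), $U$ is a uniformly distributed orthonormal frame, independent of $(l,\Gamma)$. With $h_k=\Gamma_k^\top\Lambda^{-1}\Gamma_k$, the density of $(l,\Gamma)$ relative to Lebesgue measure and the uniform measure on frames is proportional to
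$$\prod_kl_k^{(m'-m-1)/2}\prod_{j<k}(l_j-l_k)\,\exp\Big(-\frac12\sum_kl_kh_k\Big). \tag{8}$$
We first record two geometric facts.

**Fact A.** *Let $A$ and $\Delta$ be symmetric matrices of the same size, neither a multiple of the identity. Then $\langle\Delta,\Omega A\Omega^\top\rangle\ne0$ for almost every orthogonal $\Omega$.*

Aligning the eigenvalues of the two matrices in the same order and in opposite orders gives different values. Both alignments can be achieved with either sign of $\det\Omega$. The function is therefore real analytic and nonconstant on each component of the orthogonal group, so its zeros form a null set.

Apply Fact A to each $\Delta\in\mathcal D$, with $\operatorname{Diag}(w)$ padded by zeros to size $n$. It shows that the minimizer $C_w(U)$ at $U\operatorname{Diag}(w)U^\top$ is almost surely unique if $w$ is ordered, or if $m<n$ and $w\ne0$.

**Fact B.** *If $m<n$, there are a projection $P_0$ of rank $m$ and an antisymmetric matrix $A$ such that the path $P_t=e^{tA}P_0e^{-tA}$, $0\le t\le1$, has two properties:*

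1. *The minimizers at $P_0$ and at $P_1$ are unique and different.*
2. *$P_t\Delta P_t\ne0$ for every $t$ and every $\Delta\in\mathcal D$.*

The minimizer at a uniformly distributed $P$ is almost surely unique. It is not almost surely constant, because $\mathbb E\langle\Delta,P\rangle=0$ for $\Delta\in\mathcal D$. Draw two independent uniform $m$-dimensional subspaces and a uniform unit vector in each. Since $m\ge2$, we can draw a third subspace uniformly among those containing both vectors, and it is again uniformly distributed.

With positive probability the first two subspaces have different minimizers, and then the minimizer of the third differs from one of them. We thus obtain two subspaces with unique, different minimizers that share a vector $y$. We may assume that $y^\top\Delta y\ne0$ for all $\Delta\in\mathcal D$, since this holds almost surely. A rotation $e^A$ with $Ay=0$ carries one subspace to the other. Then $P_ty=y$ for all $t$, which proves Fact B.

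*Part (a).* If $C$ depends only on $P$, invariance under $U\mapsto U\Omega$ gives $\mathbb E[U^\top CU]=m^{-1}\mathbb E\langle C,P\rangle I$. Since $\mathbb ES=n\Lambda$, we get $V=v'I$ with $v'=(n/m)\mathbb E\langle C,P\rangle\ge v$. Equality holds for the Mahalanobis strategy.

*Parts (b) and (c).* Uniqueness of the minimizer and dominated convergence show that $\psi$ is differentiable at $w$, with
$$d_k(w)=n\,\mathbb E[u_k^\top C_w(U)u_k].$$
Changing the sign of one column of $U$ leaves $C_w(U)$ unchanged. Hence $n\,\mathbb E[U^\top C_w(U)U]=\operatorname{Diag}(d)$, which gives (c).

The formula for $d$ also gives $\psi(w)=w^\top d$, and $\psi(w')\le w'^\top d$ for every $w'$. Let $w'$ be $w$ with entries $j$ and $k$ exchanged. Symmetry of $\psi$ then gives $(w_j-w_k)(d_k-d_j)\ge0$, so $d_1\le\dots\le d_m$. Taking $w'=\mathbf 1$ gives $\sum_kd_k\ge mv$. Once (4) is proved, this rules out a constant $d$, and so $d_1<d_m$.

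It remains to prove the inequality in (4). Let $C_0(P)$ be a measurable choice of minimizer at $P$, and let $\bar w$ be the mean of the weights. Since $\mathbb E[U\operatorname{Diag}(w)U^\top\mid P]=\bar wP$,
$$\psi(w)\le n\,\mathbb E\langle C_0(P),U\operatorname{Diag}(w)U^\top\rangle=v\sum_kw_k .$$
Suppose that equality holds. By Fubini's theorem and continuity in $\Omega$, almost every $U$ has the following property: a single vertex $C$ is a minimizer at $U\Omega\operatorname{Diag}(w)\Omega^\top U^\top$ for all orthogonal $\Omega$. The set of frames with this property is closed, so it contains every frame.

Fix $U$ and this vertex $C$, and let $C'$ be any minimizer at $P$. The function
$$\Omega\mapsto\langle U^\top(C'-C)U,\;\Omega\operatorname{Diag}(w)\Omega^\top\rangle$$
is nonnegative, and its mean is $\bar w\langle C'-C,P\rangle\le0$. Thus it vanishes identically, and $U^\top(C'-C)U$ has trace zero. Fact A forces $U^\top(C'-C)U=0$.

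We have shown that, for every $P$, all minimizers $C'$ at $P$ have the same $PC'P$. If $m=n$, this is false because every vertex is a minimizer at $P=I$. If $m<n$, two distinct vertices are minimizers at some point of the path in Fact B, by property 1. This contradicts property 2. ∎

### 7.2 Proof of Lemma 4.2

By Lemma 4.1(c), $nK\,r(\Lambda)=\mathbb E\sum_kl_kh_kd_k$. We use the Stein–Haff identity, derived as in Sheena (1995).

Let $f_k(l)$ be continuously differentiable, with $f_k$ and $\partial f_k/\partial\log l_k$ bounded. Regard $l_kf_k$ times (8) as a function of $l_k\in(l_{k+1},l_{k-1})$, where $l_0=\infty$ and $l_{m+1}=0$. It vanishes at both endpoints, so its derivative integrates to zero. Using $2l_k/(l_k-l_j)=1+(l_k+l_j)/(l_k-l_j)$ and summing over $k$, we obtain
$$\mathbb E\sum_kl_kh_kf_k=\mathbb E\Big[m'\sum_kf_k-\sum_{j<k}(f_k-f_j)\frac{l_j+l_k}{l_j-l_k}+2\sum_k\frac{\partial f_k}{\partial\log l_k}\Big]. \tag{9}$$
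The ratios are integrable because of the factors $l_j-l_k$ in (8).

The function $d$ need not be smooth. Let $\psi_\varepsilon$ be the convolution of $\psi$ with a smooth probability density supported in a ball of radius $\varepsilon$. It is concave and has bounded first and second derivatives. Apply (9) with $f=\nabla\psi_\varepsilon(w(l))$. The last sum is
$$\operatorname{tr}\{\nabla^2\psi_\varepsilon(w)\,J\}\le0,$$
because one factor is negative semidefinite and the other is positive semidefinite. We may therefore drop it.

Since $\psi$ is concave and differentiable at ordered weights, $\nabla\psi_\varepsilon(w)\to d(w)$ as $\varepsilon\to0$. Dominated convergence gives
$$nK\,r(\Lambda)\le\mathbb E\Big[m'\sum_kd_k-\sum_{j<k}(d_k-d_j)\frac{l_j+l_k}{l_j-l_k}\Big].$$
Each ratio exceeds one, each $d_k-d_j$ is nonnegative, and $d_m>d_1$. This proves (5). ∎

### 7.3 Proof of Theorem 4.1

The weights $w_k=\lambda_k/(\lambda_k+\lambda)$ are ordered and sum to $m-\delta$. Put $t_k=w_k(1-w_k)$. Differentiating (6) gives $\partial\log\lambda/\partial\log l_k=t_k/\sum_jt_j$. Hence
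$$J=\operatorname{Diag}(t)-\frac{tt^\top}{\sum_jt_j}.$$
This matrix is bounded, and it is positive semidefinite by the Cauchy–Schwarz inequality. So Lemma 4.2 applies.

Next, use the identity
$$\Big(\sum_kw_k\Big)\Big(\sum_kd_k\Big)=m\sum_kw_kd_k+\sum_{j<k}(w_j-w_k)(d_k-d_j).$$
We have $w_j-w_k\le1-w_k\le\delta$. Together with (4), this gives
$$\sum_kd_k\le mv+\frac\delta{m-\delta}\sum_{j<k}(d_k-d_j).$$
The condition on $\delta$ is equivalent to $m'\delta/(m-\delta)\le1$. The expression inside the expectation in (5) is therefore at most $m'mv=nKv$, and $r(\Lambda)<v$. The last claim follows from Lemma 4.1(a). ∎

### 7.4 Proof of Theorem 4.2

Put $\kappa=nN_TN_C\lambda/N$. Give $\Lambda^{-1}$ a Wishart prior with $K$ degrees of freedom and scale matrix $\kappa^{-1}I$. Its posterior mean is $(n+K)(S+\kappa I)^{-1}$. All risks are at most $n$, so Bayes risks are finite. A Bayes strategy minimizes $\langle C,X(S+\kappa I)^{-1}X^\top\rangle$, which is proportional to the expected value of $M_\lambda$ under the design. This minimizer is almost surely unique by Fact A. The laws of $X$ for different $\Lambda$ have the same null sets, so the unique Bayes strategy is admissible. ∎

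### 7.5 Proof of Theorem 4.3

*Part (c).* Apply Lemma 4.2 with $J=0$. The coefficient of $d_k$ in (5) is
$$\frac{m'-(k-1)+(m-k)}{nK}=w_k^* .$$
Hence $r(\Lambda)<\sum_kw_k^*d_k(w^*)=v^*$.

*Part (b).* Let $\mathcal T$ be the group of $K\times K$ upper triangular matrices with positive diagonal. Write $\Lambda=T^\top T$ with $T\in\mathcal T$. Then $X=ZT$, where $Z$ has independent standard Normal entries, and $X\Lambda^{-1}X^\top=ZZ^\top$.

The matrices $X$ and $Z$ have the same Gram–Schmidt frame $Q$. By Bartlett's decomposition, $Z=QB$, where $Q$ is uniform and independent of the $m\times K$ matrix $B$. The entries of $B$ are independent, with $B_{kk}^2\sim\chi^2_{n-k+1}$, $B_{kj}\sim\mathcal N(0,1)$ for $j>k$, and $B_{kj}=0$ for $j<k$. Thus $\mathbb E[BB^\top]$ is diagonal with entries $(n-k+1)+(K-k)$. That is,
$$\mathbb E[BB^\top]=nK\operatorname{Diag}(w^*),\qquad r(\Lambda)=K^{-1}\,\mathbb E\langle C(X),QBB^\top Q^\top\rangle. \tag{10}$$
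The strategy in (b) depends only on $Q$, so (10) gives $r(\Lambda)=\psi(w^*)$.

*Part (a).* We use the Hunt–Stein argument. The group $\mathcal T$ is solvable and hence amenable. By Reiter's condition (Greenleaf, 1969), there are random elements $T_j$ of $\mathcal T$ such that, for every $A\in\mathcal T$, the total variation distance $\varepsilon_j(A)$ between the laws of $AT_j$ and $T_j$ tends to zero. Take $T_j$ independent of $Z$, and use $\Lambda=T_j^\top T_j$ as a prior.

Complete $B$ to $\tilde B\in\mathcal T$ by appending the last $K-m$ rows of the identity. Then $B=E\tilde B$ with $E=(I_m\;\;0)$. The Bayes risk of any strategy is
$$K^{-1}\,\mathbb E\langle C(QE\tilde BT_j),\,QBB^\top Q^\top\rangle .$$
Given $(Q,B)$, the inner product lies between zero and $\operatorname{tr}(BB^\top)$. Replacing $\tilde BT_j$ by $T_j$ therefore changes the expectation by at most $\mathbb E[\operatorname{tr}(BB^\top)\,\varepsilon_j(\tilde B)]$, which tends to zero by dominated convergence. After this replacement, $B$ is independent of $Q$ and the selected design. By (10), the resulting expression equals
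$$n\,\mathbb E\langle C(QET_j),Q\operatorname{Diag}(w^*)Q^\top\rangle\ge v^* .$$
The maximum risk is at least every Bayes risk, which proves (a). ∎

### 7.6 Proof of Theorem 5.1

Here $m=K$ and $\min(K,n-K)\ge3$. The formula for $d$ in Section 7.1 is valid at all $w\ne0$, and $d(\mathbf 1)=v\mathbf 1$. Steps 1–3 show that, for some $\eta>0$,
$$d(\mathbf 1+b)=v\mathbf 1-\eta\,(b-\bar b\mathbf 1)+o(\|b\|), \tag{11}$$
where $\bar b$ is the mean of the entries of $b$.

*Step 1: the distribution of near ties.* For every smooth function $f$ of $U$, uniformly over symmetric $\Delta$ with trace zero,
$$\big|\mathbb E[f(U)e^{i\langle\Delta,P\rangle}]\big|\le c_f\,(1+\|\Delta\|)^{-3/2}. \tag{12}$$
To see this, let $\|\Delta\|=1$. At a critical point of the phase, $P$ commutes with $\Delta$. Choose a common eigenbasis whose first $K$ vectors span the range of $P$, and let $t_1,\dots,t_n$ be the eigenvalues of $\Delta$. The Hessian is diagonal, with entries proportional to $t_j-t_i$ for $i\le K<j$.

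If $t_1,\dots,t_K$ are not all equal, each $j$ contributes a nonzero entry. Otherwise some $t_j$ differs from all $K$ of them. In both cases the Hessian has rank at least three. Near a critical point, apply stationary phase with parameters in three nondegenerate coordinates; elsewhere, integrate by parts (Hörmander, 1983, Section 7.7). A partition of unity and compactness give (12).

Fix distinct vertices $C$ and $C'$, and put $\Delta=C'-C$ and $g=\langle\Delta,P\rangle$. By (12) and Fourier inversion, the signed measure $\mathbb E[f(U);\,g\in\cdot\,]$ has a continuous density. Its value at zero is a positive linear functional of $f$, so it equals $\int f\,d\nu$ for a finite measure $\nu$. Therefore, as $\varepsilon\to0$,
$$\varepsilon^{-1}\operatorname{Law}(U,g/\varepsilon)\to\nu\otimes\text{Lebesgue}\quad\text{vaguely}. \tag{13}$$
The measure $\nu$ is carried by $\{g=0\}$ and is invariant under $U\mapsto U\Omega$.

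For a third vertex $C''$, put $g''=\langle C''-C,P\rangle$. Three vertices of a polytope are not collinear, so (12) bounds the joint characteristic function of $(g,g'')$. Esseen's concentration inequality then gives
$$\mathbb P(|g|\le\varepsilon,\,|g''|\le\varepsilon')\le c\,\varepsilon\varepsilon'\int_{|y|\le1/\varepsilon'}\int_{\mathbb R}(1+|x|+|y|)^{-3/2}\,dx\,dy\le c\,\varepsilon\sqrt{\varepsilon'}. \tag{14}$$
In particular, $\nu(g''=0)=0$.

*Step 2: differentiability.* Let $z=(u_k^\top\Delta u_k)_{k\le K}$, and let $F$ be the event that $g''>0$ for every third vertex. Consider the event that $C_{\mathbf 1}(U)=C$ and $C_{\mathbf 1+b}(U)=C'$. Up to a null set, it is contained in
$$F\cap\{0<g<-b^\top z\}.$$
It contains the part of this set on which every $g''$ exceeds $c\|b\|$, for a large enough $c$. By (14), the remaining part has probability $o(\|b\|)$. By (13), the event therefore contributes
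$$n\int_Fz\,\max(-b^\top z,0)\,d\nu+o(\|b\|)$$
to $d(\mathbf 1+b)-d(\mathbf 1)$.

Exchanging $C$ and $C'$ changes the sign of $z$ and leaves the restriction of $\nu$ to $F$ unchanged. Summing over unordered pairs of vertices gives
$$d(\mathbf 1+b)=v\mathbf 1-Hb+o(\|b\|),\qquad H=n\sum_{\{C,C'\}}\int_Fzz^\top d\nu .$$
The matrix $H$ is positive semidefinite and commutes with permutations. Also $H\mathbf 1=0$, because $\mathbf 1^\top z=g$. This proves (11) with $\eta\ge0$.

*Step 3: $\eta>0$.* Suppose that $\eta=0$. Then, for every pair, $z=0$ holds $\nu$-almost everywhere on $F$. By invariance under $U\mapsto U\Omega$, so does $P\Delta P=0$.

Choose a compact neighborhood $\mathcal N$ of $P_0$ such that both properties in Fact B hold for the path started at any point of $\mathcal N$. Let $\mathcal G$ be the union of these paths, which is compact. Every such path passes through a point with two minimizers. Hence, at one of the times $1/j,2/j,\dots,1$, it lies in the set
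$$\mathcal G_j=\{P\in\mathcal G:\ \text{for some pair of vertices, }|g|\le c/j\text{ and every }g''\ge-c/j\}.$$
Rotations preserve the law of $P$, so $\mathbb P(\mathcal G_j)\ge\mathbb P(\mathcal N)/j$. Letting $j\to\infty$ and using (13) and (14), we find that $\nu(\mathcal G\cap F)>0$ for some pair. But $P\Delta P\ne0$ on $\mathcal G$, a contradiction.

*Step 4: averaging over $S$.* With $\kappa=nN_TN_C\lambda/N$, the ridge weights are $l_k/(l_k+\kappa)$. Since $d$ is bounded, (11) implies $\|d(w)-v\mathbf 1\|\le c\kappa\operatorname{tr}S^{-1}$. The variable $\operatorname{tr}S\operatorname{tr}S^{-1}$ is integrable because $n>K+1$. Lemma 4.1(c), (11), and dominated convergence give
$$\frac{\partial}{\partial\kappa}\,\mathbb E[X^\top C(X)X]\,\Big|_{\kappa=0+}=\frac\eta n\Big\{I-\frac1K\,\mathbb E[S\operatorname{tr}S^{-1}]\Big\}. \tag{15}$$

The inverse Wishart mean gives $\mathbb E\operatorname{tr}S^{-1}=\operatorname{tr}(\Lambda^{-1})/(n-K-1)$. Differentiate this identity with respect to $\Lambda^{-1}$, whose score is $(n\Lambda-S)/2$. This yields
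$$\mathbb E[S\operatorname{tr}S^{-1}]=\frac{n\operatorname{tr}(\Lambda^{-1})\Lambda-2I}{n-K-1}.$$
Hence (15) equals
$$\frac{\eta}{K(n-K-1)}\Big[\Big\{K-\frac{(K-1)(K+2)}n\Big\}I-\operatorname{tr}(\Lambda^{-1})\Lambda\Big].$$
This matrix is negative definite under (7), and it has a positive eigenvalue when (7) is strictly reversed. All three claims follow from the formula for the MSE in Section 3. ∎

### 7.7 Proof of Theorem 5.2

Let $\mathbb E_\beta$ denote expectation under $\Lambda=(I+\beta\beta^\top)^{-1}$. The likelihood ratio of $X$ relative to $\Lambda=I$ is $(1+\|\beta\|^2)^{n/2}\exp(-\beta^\top S\beta/2)$. By Tonelli's theorem and a Gaussian integral,
$$\int_{\mathbb R^K}\frac{\mathbb E_\beta[\beta^\top X^\top C(X)X\beta]}{(1+\|\beta\|^2)^{n/2}}\,d\beta=(2\pi)^{K/2}\,\mathbb E_0\big[(\det S)^{-1/2}\langle C(X),P\rangle\big].$$
The right side is finite, because $\det S$ is a product of independent chi-squared variables with at least $n-K+1\ge2$ degrees of freedom each. The Mahalanobis strategy minimizes the integrand on the right, almost surely uniquely. A strategy that satisfies the hypothesis has no larger left side, so it must have the same $C(X)$ almost surely. ∎

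### 7.8 Proof of Theorem 5.3

*Part (a).* Write $p=p_a$ and $L=\log(1/p)$. Let $w$ be either $\mathbf 1/K$ or $w^*$, padded with zeros to length $n$. Put
$$\sigma_w^2=2\Big(\sum_kw_k^2-\frac1n\Big),\qquad A=\frac{n^{-1}I-\operatorname{Diag}(w)}{\sigma_w}.$$
Direct summation gives
$$\sigma_{\mathbf 1/K}^2=2\Big(\frac1K-\frac1n\Big),\qquad\sigma_{w^*}^2=2\Big(\frac1K-\frac1n+\frac{K^2-1}{3Kn^2}\Big).$$
The ratio of the second to the first tends to $G(\alpha)^2$. It is therefore enough to prove that $1-\psi(w)\sim\sigma_w\mu(p)$.

We have $\operatorname{tr}A=0$, $2\operatorname{tr}A^2=1$, and $\|A\|_{\rm op}=O(n^{-1/2})$. Let $\Omega$ be a uniform rotation of $\mathbb R^n$, and put $Y_s=n\,s^\top\Omega A\Omega^\top s$. Given $\Omega$, let $\Xi(\Omega)$ be the mean of the upper $p$-tail of $Y_s$ under complete randomization. Taking $U$ to be the first $K$ columns of $\Omega$, we have $M(w)=1-\sigma_wY_s$. Thus $1-\psi(w)=\sigma_w\mathbb E\,\Xi$, and we must show that $\mathbb E\,\Xi\sim\mu(p)$.

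Each $Y_s$ is $O(\sqrt n)$-Lipschitz in $\Omega$ for the Frobenius norm. So is $\Xi$, which is a maximum of averages of the $Y_s$. Concentration on the rotation group (Meckes, 2019, Theorem 5.17) gives
$$\mathbb P(|Y_s|>t)\le2e^{-ct^2},\qquad\mathbb P(\Xi\ge\mathbb E\,\Xi+t)\le e^{-ct^2}. \tag{16}$$

Let $s$ and $s'$ be independent complete randomizations, and put $\rho=s^\top s'$. Using independent standard Normal vectors $g$ and $g'$, we can write
$$\Omega^\top s=\frac g{\|g\|},\qquad\Omega^\top s'=\rho\frac g{\|g\|}+\sqrt{1-\rho^2}\,\frac{g^\perp}{\|g^\perp\|},$$
where $g^\perp$ is the component of $g'$ orthogonal to $g$. Put $\zeta=(L/n)^{1/4}$, which tends to zero. By the inequalities of Hoeffding and Bernstein, the following hold outside an event of probability $O(e^{-cL/\zeta})$:

- The quantities $\rho$, $g^\top g'/n$, $\|g\|^2/n-1$, and $\|g'\|^2/n-1$ are at most $\zeta$ in absolute value.
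- The forms $\xi=g^\top Ag$, $\xi'=g'^\top Ag'$, and $g^\top Ag'$ are at most $\sqrt{L/\zeta}$ in absolute value.

Outside that event,
$$|Y_s-\xi|+|Y_{s'}-\xi'|=O(\sqrt{\zeta L})=o(\sqrt L). \tag{17}$$
The variables $\xi$ and $\xi'$ are independent, and $\log\mathbb Ee^{u\xi}\sim u^2/2$ whenever $0<|u|=o(\sqrt n)$. Put $\pi_t=\mathbb P(Y_s>t\mid\Omega)$, so that $\mathbb E\pi_t^2=\mathbb P(Y_s>t,\,Y_{s'}>t)$. By passing to subsequences, we need consider only two cases.

Suppose first that $L$ is bounded. By (17), $(Y_s,Y_{s'})$ converges to a pair of independent standard Normal variables. Hence $\pi_t\to1-\Phi(t)$ in mean square. By (16) and dominated convergence, $\mathbb E\int|\pi_t-1+\Phi(t)|\,dt\to0$. The integral is the Wasserstein distance between the two laws, and it bounds $p\,|\Xi-\mu(p)|$. Thus $\mathbb E\,\Xi\sim\mu(p)$.

Suppose next that $L\to\infty$, so that $\mu(p)\sim\sqrt{2L}$. Let $t$ be a fixed positive multiple of $\sqrt L$. The Gärtner–Ellis theorem for $\xi$, together with (17), gives
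$$\mathbb E\pi_t=e^{-t^2/2+o(L)},\qquad\mathbb E\pi_t^2=e^{-t^2+o(L)}.$$
For $t=(1+\varepsilon)\sqrt{2L}$, Hölder's inequality with a large fixed exponent and (16) give $\mathbb E(Y_s-t)_+=o(p)$. Hence
$$\mathbb E\,\Xi\le t+p^{-1}\mathbb E(Y_s-t)_+=t+o(1).$$
For $t=(1-\varepsilon)\sqrt{2L}$, we eventually have $\mathbb E\pi_t\ge2p$. The Paley–Zygmund inequality gives
$$\mathbb P(\Xi\ge t)\ge\mathbb P(\pi_t\ge p)\ge e^{-o(L)}.$$
By (16), this forces $\mathbb E\,\Xi\ge t-o(\sqrt L)$. Letting $\varepsilon\to0$ proves (a).

*Part (b).* Under complete randomization, $y=\Lambda^{-1/2}X^\top s$ is standard Normal. Under any rerandomization strategy, $y$ has density at most $1/p$ relative to that law, and $\mathbb E[yy^\top]=V$.

Write $V-I=V_1+V_2$, where $V_2$ is the positive part of $V-2I$. Then $\|V_1\|_{\rm op}\le1$ and $V_1V_2=V_2$. Apply Jensen's inequality to $\exp\{(y^\top V_1y-\operatorname{tr}V_1)/4\}$, and use the bound $-x-\frac12\log(1-2x)\le2x^2$ for $|x|\le1/4$. This gives
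$$\tfrac14\big(\operatorname{tr}V_1^2+\operatorname{tr}V_2\big)=\tfrac14\langle V_1,V-I\rangle\le L+\tfrac18\operatorname{tr}V_1^2 .$$
Thus $\operatorname{tr}V_1^2\le8L$ and $\operatorname{tr}V_2\le4L$.

For uniform $\theta$, we have $\operatorname{Var}(\theta^\top V_1\theta)\le2\operatorname{tr}(V_1^2)/K^2$. Also, $\theta^\top V_2\theta$ is nonnegative with mean $\operatorname{tr}(V_2)/K$. Therefore
$$\mathbb E_\theta\big|\theta^\top V\theta-r(\Lambda)\big|\le\frac{4\sqrt L+8L}K=o\big(\sqrt{L/K}\big).$$
By (a), $1-v$ is of exact order $\sqrt{L/K}$. Since $r(\Lambda)\le v^*$, Markov's inequality proves (b).

*Part (c).* If the claim were false, there would be $b_j\to0$ and $N_j\ge j/b_j$ such that $v-v^*\le b_j$ at sample size $N_j$ and acceptance probability $e^{-b_jN_j}$. Part (a) applies along this sequence and gives $v-v^*\ge c\sqrt{b_j}$ for large $j$, a contradiction. ∎
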